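# Jittered Gaussian Blurring Mean-Shift Reaches Nearly Block Affinities in O(log N) Expected Iterations in Dimension at Most 3, but Not in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian blurring mean-shift (GBMS) is observed to turn the affinity matrix of a dataset into a nearly block matrix within a few iterations. We study when this can be guaranteed, measuring the error as a share of the total affinity. (1) We add an arbitrarily small random sinusoidal jitter. In dimension $D\le3$, for fixed accuracy and fixed, sufficiently small jitter parameters, the expected number of iterations without block structure is $\mathcal O(\log N)$, for every set of $N$ points and every bandwidth. (2) The proof rests on a new moment inequality, which shows that in these dimensions a stalled dataset is either clustered or unstable. (3) The jitter is needed: plain GBMS takes $N^{\Omega(1)}$ iterations on a constant image. (4) So is a bound on the dimension. In all sufficiently high dimensions there are stable lattices on which GBMS takes $N^{\Omega(1)}$ iterations under any sufficiently small jitter of this kind.

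---

Let $x_1,\dots,x_N\in\mathbb R^D$, with lengths measured in units of the bandwidth $\sigma$. Put

$$K(\delta)=e^{-|\delta|^2/2},\qquad w_{nm}=K(x_m-x_n),\qquad S=\sum_{n,m}w_{nm},\qquad p(m|x)=\frac{K(x_m-x)}{\sum_l K(x_l-x)}.$$

A *blurring step* moves every data point $x$ to $x+v(x)$, where $v(x)=\sum_m p(m|x)(x_m-x)$. GBMS repeats this step.

Carreira-Perpiñán (2006) made GBMS a practical clustering method and described its behaviour in two phases. A short first phase sharpens $W=(w_{nm})$ into a nearly block matrix, and a long second phase merges the blocks. His comparison with spectral clustering depends on the first phase being short. His experiments support this over a wide range of bandwidths, but his theory does not: by his recursion, a Gaussian population of standard deviation $s\gg\sigma$ takes about $s^2/2\sigma^2$ steps to collapse.

Other work leaves this gap open. The contraction bound of Cheng (1995) deteriorates exponentially with the squared diameter. Yamasaki and Tanaka (2024) prove ascent of $S$ and asymptotic convergence rates. Ganguly and Sengupta (2026) show that Gaussian samples follow the population dynamics when $\sigma^{-2}\le c\log N$. For the related self-attention dynamics, Geshkovski et al. (2024) prove metastability for data that are already well separated. Bruno et al. (2025) analyse the onset of clustering from uniform random data at fixed bandwidth. We know of no bound on the formation of blocks that is logarithmic in $N$ and uniform over datasets and bandwidths.

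A *block matrix* $B=(b_{nm})$ comes from a partition of the points: $b_{nm}=1$ if $n$ and $m$ are in the same part, and $b_{nm}=0$ otherwise. The *block error* of a dataset is

$$\beta=\min_B\frac1S\sum_{n,m}|w_{nm}-b_{nm}|.$$

Section 1 gives a stopping criterion that certifies small $\beta$, defines the jitter and states the main theorem. Sections 2 and 3 prove it. Section 4 shows that it fails without the jitter, and section 5 that it fails in high dimension.

## 1. Stopping Criterion and Jittered GBMS

In sections 1–3 we assume $D\le3$, and $c,C$ denote positive absolute constants.

A *random edge* $(X,Y)$ equals $(x_n,x_m)$ with probability $w_{nm}/S$, the case $n=m$ included. Let $\delta=Y-X$, so that $v(X)=\mathrm E[\delta|X]$, and define

$$M_j=\mathrm E|\delta|^j,\qquad F=\mathrm E|v(X)|.$$

We call $M_2$ the *tension*. The mean update $F$ is small whenever the pulls on each point cancel, as they do inside a grid. The tension is small only when the pulls themselves are weak.

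**Lemma 1.** *Every dataset satisfies* (a) $\mathrm E\,e^{|\delta|^2/4}\le C$ *and* (b) $\beta\le C\sqrt{M_2}$.

*Proof.* (a) Let $m_z$ be the number of points in the unit cube indexed by $z\in\mathbb Z^D$. Then

$$S\,\mathrm E\,e^{|\delta|^2/4}\le\sum_{z,z'}m_zm_{z'}e^{-(|z-z'|-\sqrt3)_+^2/4}\le C\sum_zm_z^2\le Ce^{3/2}S.$$

(b) Partition the points by the cells of a uniformly shifted unit grid. A pair in one cell has $|\delta|\le\sqrt3$ and costs $1-K(\delta)\le CK(\delta)|\delta|$. A pair is separated with probability at most $\sqrt3|\delta|$, and then costs $K(\delta)$. Hence $\beta\le CM_1\le C\sqrt{M_2}$. ∎

By (a) and Jensen's inequality, each moment of $|\delta|$ and of $|v(X)|$ is bounded independently of the dataset. By (b), the condition $M_2\le\varepsilon$ is a sound stopping criterion, and the proof says how to read off the blocks.

A *jitter* of amplitude $\eta$ and frequency $\omega$ is a map

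$$J(x)=x+\eta\,\xi\,\sin(\omega\,\xi\cdot x+\phi),\qquad \xi\in\{-1,0,1\}^D. \tag{1}$$

In a *random jitter*, $\phi$ is uniform on $[0,2\pi)$ and the coordinates of $\xi$ equal $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$, all independently.

> **repeat**
> &emsp;compute $M_2$
> &emsp;**if** $M_2>\varepsilon$: draw a fresh random jitter $J$ and set $x_n\leftarrow J(x_n)$ for all $n$
> &emsp;apply one blurring step

*Figure 1. Jittered GBMS. For clustering, stop the first time that $M_2\le\varepsilon$.*

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $D\le3$, $0<\varepsilon\le1$, $0<\omega^2\le c_0\varepsilon$ and $0<\eta\le c_0\varepsilon^2$. Run jittered GBMS forever on any $N$ points. The expected total number of iterations that begin with $M_2>\varepsilon$ is at most*

$$\frac{C\ln N}{\varepsilon\,\eta^2\omega^2}. \tag{2}$$

*Every other iteration begins with $\beta\le C\sqrt\varepsilon$. In particular, (2) bounds the expected stopping time.*

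The diameter, the bandwidth and the number of clusters do not appear in (2), and no separation is assumed.

## 2. A Moment Inequality for Stalled Datasets

The key fact is that pulls can cancel only if the edges carrying the tension are long on average.

**Theorem 3.** *Every dataset in dimension $D\le3$ satisfies*

$$M_4\ \ge\ \Big(\frac53+\frac1{4368}\Big)M_2-C\sqrt F .$$

*Proof.* Embed the data in $\mathbb R^3$, and let $A(X)=\mathrm E[\delta\delta^T|X]$.

*Step 1: the two ends of an edge.* Fix an edge $(x,y)$ with $\delta=y-x$. Draw $i\sim p(\cdot|y)$ and $j\sim p(\cdot|x)$ independently, and let $s_{ij}=\delta\cdot(x_i-x_j)$. Call its first two moments $\mu_1,\mu_2$. The covariance of the data under $p(\cdot|x)$ is $A(x)-v(x)v(x)^T\preceq A(x)$. Therefore

$$\mu_1=|\delta|^2+\delta\cdot(v(y)-v(x)),\qquad \mu_2\le\mu_1^2+\delta^T(A(x)+A(y))\delta. \tag{3}$$

Put $\varphi_{ij}(x)=\sqrt{p(i|x)p(j|x)}$. Because the kernel is Gaussian,

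$$p(i|y)\,p(j|x)=\varphi_{ij}(x)\varphi_{ij}(y)\,e^{s_{ij}/2}.$$

Symmetrising in $i$ and $j$ gives

$$\mu_1=\sum_{i,j}\varphi_{ij}(x)\varphi_{ij}(y)\,s_{ij}\sinh\frac{s_{ij}}2,\qquad \mu_2=\sum_{i,j}\varphi_{ij}(x)\varphi_{ij}(y)\,s_{ij}^2\cosh\frac{s_{ij}}2 .$$

Comparing power series shows that $\sinh t/t\le(\cosh t+2)/3$. Hence

$$\mu_1\le\tfrac16\mu_2+\tfrac23H,\qquad H=\tfrac12\sum_{i,j}\varphi_{ij}(x)\varphi_{ij}(y)\,s_{ij}^2. \tag{4}$$

Now average over the random edge. Each term of $\mu_1-|\delta|^2$ and of $\mu_1^2-|\delta|^4$ contains a factor $v(X)$ or $v(Y)$. By Cauchy–Schwarz and the moment bounds, it has mean $\mathcal O(\sqrt F)$. For example,
$$\mathrm E|\delta|^3|v(X)|\le F^{1/2}\big(\mathrm E|\delta|^6|v(X)|\big)^{1/2}.$$
Writing $A=A(X)$, we obtain from (3) and (4)

$$M_2\le\tfrac16M_4+\Phi+C\sqrt F,\qquad \Phi=\tfrac13\mathrm E\operatorname{tr}A^2+\tfrac23\mathrm EH. \tag{5}$$

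*Step 2: making the ends independent.* Let $Z=(X+Y+G)/2$, where $G\sim\mathcal N(0,I_3)$ is independent of the edge. The joint weight of $(x_n,x_m,z)$ is proportional to $e^{-|x_n-z|^2}e^{-|x_m-z|^2}$. Thus $X$ and $Y$ are independent and identically distributed given $Z$.

Let $m(Z)$ and $\Sigma=\Sigma(Z)$ be their conditional mean and covariance. Differentiation gives $\nabla m=2\Sigma$. Put

$$U=X-m(Z),\qquad Q=\mathrm E[\delta\delta^T|X,Z]=\Sigma+UU^T .$$

Then $A=\mathrm E[Q|X]$, and so $\mathrm E\operatorname{tr}A^2=\mathrm E\operatorname{tr}(AQ)$.

Let $\varphi\ge0$ be a function and $e$ a vector. With all expectations conditional on $Z$,

$$\begin{aligned}
\mathrm E[\varphi(X)\varphi(Y)(\delta\cdot e)^2]
&=2\,\mathrm E[\varphi(X)]\,\mathrm E[\varphi(X)(U\cdot e)^2]-2\big(\mathrm E[\varphi(X)\,U\cdot e]\big)^2\\
&\le2\Big(\mathrm E[\varphi(X)^2]\;e^T\Sigma e\;\,\mathrm E[\varphi(X)^2(U\cdot e)^2]\Big)^{1/2}\\
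&\le\mathrm E\big[\varphi(X)^2\,e^T(\tfrac32\Sigma+\tfrac23UU^T)e\big].
\end{aligned}$$

Take $\varphi=\varphi_{ij}$ and $e=x_i-x_j$, and sum over $i,j$. The matrix $\frac12\sum_{i,j}\varphi_{ij}(X)^2(x_i-x_j)(x_i-x_j)^T$ is the covariance under $p(\cdot|X)$, so it is at most $A$. It follows that $\mathrm EH\le\mathrm E\operatorname{tr}\big(A(\frac32\Sigma+\frac23UU^T)\big)$, and hence

$$\Phi\le\tfrac79\,\mathrm E\operatorname{tr}(AQ)+\tfrac59\,\mathrm E\operatorname{tr}(A\Sigma). \tag{6}$$

*Step 3: a projection.* On random symmetric $3\times3$ matrices use the inner product

$$\langle T,T'\rangle=\tfrac13\,\mathrm E\big[2\operatorname{tr}(TT')+\operatorname{tr}T\operatorname{tr}T'\big].$$

If $T,T'$ are positive semidefinite, then $\mathrm E\operatorname{tr}(TT')\le\langle T,T'\rangle$. The matrix $\tilde\Sigma=\frac32\Sigma-\frac3{10}(\operatorname{tr}\Sigma)I$ satisfies $\langle T,\tilde\Sigma\rangle=\mathrm E\operatorname{tr}(T\Sigma)$ for every $T$. The operator $\Pi=\mathrm E[\,\cdot\,|X]$ is an orthogonal projection, and $A=\Pi Q$. From (6) and $\langle T,T'\rangle\le\frac14\|T+T'\|^2$ we get

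$$\Phi\le\big\langle\Pi Q,\Pi(\tfrac79Q+\tfrac59\tilde\Sigma)\big\rangle\le\tfrac{64}{81}\big\|\Pi(Q+\tfrac5{16}\tilde\Sigma)\big\|^2. \tag{7}$$

Let $s_1=\mathrm E\operatorname{tr}\Sigma^2$ and $s_2=\mathrm E(\operatorname{tr}\Sigma)^2$, so $s_2\ge s_1$. Conditional independence gives $M_4=2\mathrm E|U|^4+4s_1+2s_2$. Expanding the inner products,

$$\|Q\|^2=\tfrac12M_4,\qquad\langle Q,\tilde\Sigma\rangle=2s_1,\qquad\|\tilde\Sigma\|^2=\tfrac32s_1-\tfrac3{10}s_2\le\tfrac65s_1. \tag{8}$$

*Step 4: cancelling $s_1$.* Define

$$R_0=\delta G^T+G\delta^T+(\delta\cdot G)I,\qquad R=\mathrm E[R_0|X,Z].$$

Since $G$ is independent of the edge, $\Pi R=0$. We have $\operatorname{tr}R_0=5\,\delta\cdot G$ and $\operatorname{tr}R_0^2=2|\delta|^2|G|^2+9(\delta\cdot G)^2$, so $\|R_0\|^2=\frac{55}3M_2$.

Exchanging $X$ and $Y$ with $Z$ fixed changes the sign of $R_0$. Hence $\mathrm E[R_0|Z]=0$. The projections $\mathrm E[R_0|X,Z]$ and $\mathrm E[R_0|Y,Z]$ have equal norms, and they are orthogonal by conditional independence. Therefore

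$$\|R\|^2\le\tfrac{55}6M_2,\qquad\langle\Sigma,R\rangle=\langle\tilde\Sigma,R\rangle=0. \tag{9}$$

With the edge fixed, $\partial U/\partial G=-\Sigma$. Gaussian integration by parts, followed by $\mathrm E[\delta U^T|Z]=-\Sigma$, gives

$$\begin{aligned}
\mathrm E[(\delta\cdot U)(U\cdot G)]&=-\mathrm E[\delta^T\Sigma U+(\delta\cdot U)\operatorname{tr}\Sigma]=s_1+s_2,\\
\mathrm E[(\delta\cdot G)|U|^2]&=-2\,\mathrm E[\delta^T\Sigma U]=2s_1 .
\end{aligned}$$

Consequently

$$\langle Q,R\rangle=\langle UU^T,R_0\rangle=\tfrac13\big(4(s_1+s_2)+7\cdot2s_1\big)\ge\tfrac{22}3s_1. \tag{10}$$

In (7) we may subtract $\frac3{32}R$ under $\Pi$ and then drop $\Pi$. By (8)–(10),

$$\big\|Q+\tfrac5{16}\tilde\Sigma-\tfrac3{32}R\big\|^2\le\tfrac12M_4+\big(\tfrac54+\tfrac{15}{128}-\tfrac{11}8\big)s_1+\tfrac{165}{2048}M_2 .$$

The coefficient of $s_1$ is $-\frac1{128}$. Thus $\Phi\le\frac{32}{81}M_4+\frac{55}{864}M_2$, and (5) becomes

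$$\tfrac{809}{864}M_2\le\tfrac{91}{162}M_4+C\sqrt F .$$

Finally, $\frac{809}{864}\cdot\frac{162}{91}=\frac{2427}{1456}=\frac53+\frac1{4368}$. ∎

## 3. Number of Iterations of Jittered GBMS

We prove Theorem 2 by following $\ln S$. The blurring step raises it when $F$ is large. The jitter raises it on average when $F$ is small and tension remains.

*The blurring step.* The step replaces $\delta$ by $\delta'=\delta+v(Y)-v(X)$. We have
$$\mathrm E\,\delta\cdot(v(Y)-v(X))=-2\,\mathrm E|v(X)|^2,$$
and $\mathrm E\,v(X)\cdot v(Y)\ge0$ because $W$ is positive semidefinite. Hence $\mathrm E|\delta'|^2\le M_2-2\mathrm E|v(X)|^2$. By Jensen's inequality the increase of $\ln S$ is

$$\ln\mathrm E\,e^{(|\delta|^2-|\delta'|^2)/2}\ \ge\ \mathrm E|v(X)|^2\ \ge\ F^2. \tag{11}$$

This is a logarithmic form of the known ascent property (Cheng, 1995; Yamasaki & Tanaka, 2024).

*The jitter.* Put $a=\eta\omega$. The jitter replaces $\delta$ by $\delta+h$, where

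$$h=\eta\,\xi\,\big[\sin(\omega\xi\cdot Y+\phi)-\sin(\omega\xi\cdot X+\phi)\big],\qquad|h|\le3a|\delta| .$$

For small $a$, Taylor's theorem and Lemma 1(a) show that $\ln S$ changes by

$$\ln\mathrm E\,e^{-\delta\cdot h-|h|^2/2}=-\mathrm E\,\delta\cdot h+\tfrac12\mathrm E\big[(\delta\cdot h)^2-|h|^2\big]-\tfrac12(\mathrm E\,\delta\cdot h)^2+\mathcal O(a^3). \tag{12}$$

The first term averages to zero over $\phi$. By the symmetry of the edge, $\mathrm E\,\delta\cdot h=-2\,\mathrm E\,v(X)\cdot(J(X)-X)$. So the third term is at least $-6\eta^2F^2$.

For the second term, the average over $\phi$ of the squared bracket in $h$ is

$$1-\cos(\omega\xi\cdot\delta)=\tfrac12\omega^2(\xi\cdot\delta)^2+\mathcal O(\omega^4|\delta|^4).$$

The averages over $\xi$ of $(\xi\cdot\delta)^4$ and $|\xi|^2(\xi\cdot\delta)^2$ are $|\delta|^4/3$ and $(D+2)|\delta|^2/9$. The second term of (12) therefore averages to

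$$\frac{a^2}{12}\Big(M_4-\frac{D+2}3M_2\Big)+\mathcal O(a^2\omega^2). \tag{13}$$

Since $(D+2)/3\le5/3$, Theorem 3 bounds this below by $a^2(cM_2-C\sqrt F-C\omega^2)$.

*One iteration.* We have $SF=\sum_n\big|\sum_mw_{nm}(x_m-x_n)\big|$. The jitter changes each vector $K(\delta)\delta$ by at most $Ca\,K(\delta)e^{|\delta|^2/4}$, and it changes $S$ by a factor $1+\mathcal O(a)$. By Lemma 1(a) it changes $F$ by at most $C_1a$, with $C_1$ absolute.

Let $F$ and $M_2$ be the values at the start of a jittered iteration. By (11)–(13), the expected increase of $\ln S$ over the iteration is at least

$$(F-C_1a)_+^2-6\eta^2F^2-Ca^2\sqrt F+a^2\big(cM_2-C\omega^2-Ca\big).$$

If $F\le2C_1a$, the first three terms total at least $-Ca^2(\eta^2+\sqrt a)$. Otherwise, for small $\eta$, they total at least $F^2/8-Ca^2\sqrt F\ge-C'a^{8/3}$. Since $a\le\eta\le1$, in both cases the expected increase is at least

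$$a^2\big(cM_2-C\omega^2-C\sqrt\eta\big).$$

If $c_0$ is small enough, this is at least $ca^2\varepsilon/2$ whenever $M_2>\varepsilon$. By (11), the other iterations do not decrease $\ln S$. Since $N\le S\le N^2$ at all times, the total increase of $\ln S$ is at most $\ln N$. Summing expectations over the iterations gives (2), and Lemma 1(b) gives the bound on $\beta$. ∎

## 4. Plain GBMS on a Constant Image

By symmetry, an infinite lattice is a fixed point of the blurring step. We show that a large finite piece follows the infinite system for a polynomial number of iterations.

Let $\Lambda=\Gamma\mathbb Z^d$, where $\Gamma$ is a $D\times d$ matrix of rank $d$. In the next lemma each iteration is an arbitrary jitter (1) followed by a blurring step. The choice $\xi=0$ gives a plain step.

**Lemma 4.** *Fix $\Lambda$ and $\omega$, and let $\eta\le1$. Apply the same jitters to $\Lambda$ and to the dataset $\{\Gamma z:|z|_\infty\le L\}$, which has $N=(2L+1)^d$ points. Suppose that the points of the infinite system always lie within distance 1 of their starting positions, up to a common translation. Let $T=\lfloor L^{1/(2d+4)}\rfloor$. As $L\to\infty$, uniformly over the first $T$ iterations, all but $o(N)$ rows of $W$ are within $o(1)$ in $\ell^1$ of the corresponding rows of the infinite system. The remaining rows have total sum $o(N)$.*

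*Proof.* Here constants may depend on $\Lambda$ and $\omega$. Since $w_{nn}=1$, we have $|x_m-x_n|^2\le-2\ln p(m|x_n)$. Averaging over $m\sim p(\cdot|x_n)$ and bounding the entropy by $\ln N$ gives

$$|v(x_n)|\le\sqrt{2\ln N}. \tag{14}$$

So in $T$ iterations no point of either system moves more than $\mathcal O(T\sqrt{\ln N})=o(T^2)$.

Put $r=T^2$. Points whose labels satisfy $|z-z'|_\infty>r$ stay at distance at least $c|z-z'|$. Together, these $z'$ contribute $\mathcal O(e^{-cr^2})$ to the numerator and denominator of $v$ at $z$. The denominator is at least 1.

Let $e_\tau$ be the largest distance between corresponding points of the two systems after $\tau$ iterations, over $|z|_\infty\le L-\tau r$. Jitters are Lipschitz. While $e_\tau\le1$, the sums over $|z'-z|_\infty\le r$ are Lipschitz in the positions, with a constant independent of $L$, because the points involved are within bounded distance of a translate of $\Lambda$. Hence

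$$e_{\tau+1}\le C\big(e_\tau+e^{-cr^2}\big),\qquad e_0=0 .$$

This gives $e_\tau\le(2C)^Te^{-cT^4}=o(1)$ for $\tau\le T$, which proves the claim for rows with $|z|_\infty\le L-(T+1)r$. There are $\mathcal O(NT^3/L)$ other rows, each with sum $\mathcal O(r^d)$. Their total is $\mathcal O(NT^{2d+3}/L)=o(N)$. ∎

Call an entry of $W$ *weak* if it is less than $\frac12$. A weak entry $w$ differs by at least $w$ from both 0 and 1. So $\beta$ is at least the share of $S$ carried by weak entries.

**Theorem 5.** *Fix any bandwidth, in pixels. There is $b>0$ such that plain GBMS on a constant square greyscale image, with features $(i,j,I)$ and $N=(2L+1)^2$ pixels, has $\beta\ge b$ throughout its first $N^{1/17}$ iterations, for all large $L$.*

*Proof.* Apply Lemma 4 with $d=2$ and no jitter, so that $T\asymp N^{1/16}$. The infinite grid does not move, and weak entries carry a fixed positive share of each of its rows. ∎

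## 5. Stable Lattices in High Dimension

The grid of section 4 stalls only because nothing disturbs it. In high dimension there are lattices that recover from the disturbance.

**Theorem 6.** *There is $D_0$ with the following property. For every $D\ge D_0$ and $\omega>0$ there are $\eta_0,c>0$ and arbitrarily large datasets in $\mathbb R^D$ on which $\beta\ge0.99$ and $M_2>1$ throughout the first $N^c$ iterations. This holds for plain GBMS, and for every sequence of jitters (1) with frequency $\omega$ and amplitude at most $\eta_0$.*

For a lattice $\Lambda$, let $\deg\Lambda=\sum_{x\in\Lambda}K(x)$, and let $\delta$ equal $x\in\Lambda$ with probability $K(x)/\deg\Lambda$. For a vector $q$ write $\rho(x)=1-\cos(q\cdot x)$. Call $\Lambda$ *$\gamma$-stable* if

$$\mathrm E\big[(a\cdot\delta)^2\rho(\delta)\big]\le\gamma\,|a|^2\,\mathrm E\rho(\delta)\qquad\text{for all vectors }a,q. \tag{15}$$

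**Lemma 7.** *There is a $\frac12$-stable lattice with $\deg\Lambda\ge300$ and $K(x)<\frac14$ for all its nonzero vectors.*

We use three standard facts (Conway & Sloane, 1999; Brouwer & Van Maldeghem, 2022).

- The even lattice $E_8$ has 240 vectors of squared length 2, called roots. They contain a basis, and the average of $xx^T$ over them is $I/4$.
- Join two of the 120 pairs $\pm x,\pm y$ of roots when $|x\cdot y|=1$. This graph is strongly regular with parameters $(120,56,28,24)$. Its eigenvalues are 56 (simple), 8 and $-4$.
- A lattice of rank $j$ with minimal squared length $\mu$ has Gram determinant at least $(\mu/\gamma_j)^j$. The Hermite constants satisfy $\gamma_j^j=\frac43,2,4,8,\frac{64}3,64,256$ for $j=2,\dots,8$. In particular $j/\gamma_j^2\ge\frac32$ for these $j$.

*Proof.* *Step 1: the roots.* The function $\sqrt{\rho(x)}=|1-e^{iq\cdot x}|/\sqrt2$ is even and subadditive. If $x,y$ are roots with $x\cdot y=-1$, then $z=-x-y$ is a root, and the three values of $\sqrt\rho$ satisfy the triangle inequalities. By Heron's formula,

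$$\rho(x)^2+\rho(y)^2+\rho(z)^2\le2\big(\rho(x)\rho(y)+\rho(y)\rho(z)+\rho(z)\rho(x)\big).$$

Average over these triples, and write a bar for the mean over the roots. The second normalised eigenvalue of the graph is $8/56=\frac17$, so

$$\overline{\rho^2}\le2\Big(\bar\rho^{\,2}+\tfrac17\big(\overline{\rho^2}-\bar\rho^{\,2}\big)\Big),\qquad\text{that is,}\qquad\overline{\rho^2}\le\tfrac{12}5\,\bar\rho^{\,2}. \tag{16}$$

Taking $q=ta$ and $t\to0$ gives the same bound for the function $(a\cdot x)^2$.

*Step 2: tensor products of roots.* Let $\mathcal L_k=E_8^{\otimes k}$. Let $V$ be the set of products $x_1\otimes\dots\otimes x_k$ of roots, which have squared length $2^k$. Independent uniform roots give a uniform element of $V$.

As functions of any one factor, $g=\rho$ and $g=(a\cdot x)^2$ have the forms treated in step 1. Applying (16) and Minkowski's integral inequality one factor at a time gives $\|g\|_2\le(12/5)^{k/2}\|g\|_1$ for the uniform distribution on $V$. The mean of $(a\cdot x)^2$ is $4^{-k}|a|^2$. By Cauchy–Schwarz,

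$$\sum_{x\in V}(a\cdot x)^2\rho(x)\le\big(\tfrac35\big)^k|a|^2\rho_V,\qquad\text{where }\rho_V=\sum_{x\in V}\rho(x). \tag{17}$$

*Step 3: the other vectors.* We need three estimates.

(i) Every nonzero $x\in\mathcal L_k\setminus V$ has $|x|^2\ge\frac32 2^k$. We use induction from $\mathcal L_0=\mathbb Z$, following an argument of Kitaoka (1993). By the Smith normal form, $x=\sum_{i=1}^je_i\otimes f_i$ with $j\le8$, where the $e_i\in E_8$ are linearly independent and so are the $f_i\in\mathcal L_{k-1}$. If $j=1$, then $|e_1|^2\ge4$ or $|f_1|^2\ge\frac322^{k-1}$, and the claim follows. If $j\ge2$, the two Gram matrices satisfy

$$|x|^2=\operatorname{tr}(G_eG_f)\ge j(\det G_e\det G_f)^{1/j}\ge j\,2^k/\gamma_j^2\ge\tfrac32\,2^k.$$

(ii) At most $(8^k+1)^{2j}$ vectors of $\mathcal L_k$ have squared length $j$ (cf. Regev & Stephens-Davidowitz, 2023). Inner products are integers. So for each such $x$, the polynomial $y\mapsto\prod_{i=-j}^{j-1}(x\cdot y-i)$ vanishes at all of these vectors except $x$. These polynomials are linearly independent and have degree $2j$ in $8^k$ variables.

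(iii) Every $x\in\mathcal L_k$ has $\rho(x)\le C^k|x|^2\rho_V$, with $C$ absolute. Indeed, the tensor power of a root basis lies in $V$, and the integer coordinates of $x$ in this basis have squared sum at most $C^k|x|^2$. Now use the subadditivity of $\sqrt\rho$ and Cauchy–Schwarz.

Consider the scaled lattice $k\mathcal L_k$, absorbing the factor $k$ into $q$. By (17) and (i)–(iii),

$$\sum_{x\in\mathcal L_k}K(kx)\,k^2(a\cdot x)^2\rho(x)\le k^2|a|^2\rho_V\Big[\big(\tfrac35\big)^ke^{-k^22^{k-1}}+C^k\!\!\sum_{j\ge3\cdot2^{k-1}}\!\!j^2(8^k+1)^{2j}e^{-k^2j/2}\Big].$$

For large $k$ the $j$th summand is at most $e^{-0.4k^2j}$. The right side is then $o(1)\,|a|^2e^{-k^22^{k-1}}\rho_V$, uniformly in $a$ and $q$. Also $\sum_xK(kx)\rho(x)\ge e^{-k^22^{k-1}}\rho_V$. Hence $k\mathcal L_k$ is $\gamma$-stable with $\gamma\to0$ as $k\to\infty$.

By (ii), $\kappa=\mathrm E|\delta|^2$ and $\Pr(\delta\ne0)$ also tend to zero. Fix $k\ge2$ with $\gamma+9\kappa\le\frac12$ and $\Pr(\delta\neq0)\le\frac14$.

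*Step 4: raising the degree.* Let $\Lambda$ be an orthogonal sum of copies of $k\mathcal L_k$. Degrees multiply, so enough copies give $\deg\Lambda\ge300$. The minimal length is unchanged, so $K<\frac14$ on nonzero vectors.

The components $\delta_i$ of $\delta$ are independent and symmetric. Put

$$\theta_i=\mathrm E\cos(q_i\cdot\delta_i)\in[\tfrac12,1],\qquad\theta=\prod_i\theta_i,\qquad t_i=\mathrm E[(a_i\cdot\delta_i)\sin(q_i\cdot\delta_i)].$$

Then $\mathrm E\rho(\delta)=1-\theta$, and

$$\mathrm E[(a\cdot\delta)^2\rho(\delta)]=\sum_i\mathrm E\Big[(a_i\cdot\delta_i)^2\Big(1-\frac\theta{\theta_i}\cos(q_i\cdot\delta_i)\Big)\Big]+\sum_{i\ne l}\frac{\theta\,t_it_l}{\theta_i\theta_l}.$$

Since $1-\frac\theta{\theta_i}\cos u\le(1-\theta)+(1-\cos u)$, the first sum is at most $(\kappa+\gamma)|a|^2(1-\theta)$. For the second, note that $t_i^2\le2\kappa|a_i|^2(1-\theta_i)$ and $\theta\sum_i(1-\theta_i)\le1-\theta$. By Cauchy–Schwarz it is at most $8\kappa|a|^2(1-\theta)$. So $\Lambda$ is $(\gamma+9\kappa)$-stable. ∎

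*Proof of Theorem 6.* Let $D_0=d$ be the rank of the lattice of Lemma 7. Embed it in $\mathbb R^D$ as $\Gamma\mathbb Z^d$; inequality (15) still holds.

We first make the lattice commensurate with the jitter. For $\psi\in[-\pi,\pi]^d$, inequality (15) gives

$$\sum_{z\in\mathbb Z^d}K(\Gamma z)\big(|a|^2-(a\cdot\Gamma z)^2\big)\big(1-\cos(\psi\cdot z)\big)\ \ge\ c\,|a|^2|\psi|^2 \tag{18}$$

for some $c>0$. Since $1-\cos(\psi\cdot z)\le|\psi|^2|z|^2$, inequality (18) survives small changes of $\Gamma$, with a smaller $c$. We may therefore take $\Gamma$ with entries in $(2\pi/\omega)\mathbb Q$, while keeping (18), $\deg\Lambda>250$, and $K<\frac14$ on nonzero vectors. Then $\ell\Lambda\subset(2\pi/\omega)\mathbb Z^D$ for some integer $\ell\ge1$. Every jitter of frequency $\omega$ commutes with translations by $\ell\Lambda$.

The infinite system thus has positions $x+u(x)$, $x\in\Lambda$, where $u$ lies in the finite-dimensional space of $\ell\Lambda$-periodic functions. On this space the blurring step is smooth, fixes $u=0$, and commutes with adding constants. Its derivative at zero is

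$$u\ \mapsto\ u+\mathrm E\big[(I-\delta\delta^T)(u(\cdot+\delta)-u)\big].$$

On the Fourier mode $e^{iq\cdot x}$ this is the symmetric matrix $I-\mathrm E[(I-\delta\delta^T)\rho(\delta)]$. For a nonconstant mode its eigenvalues are less than 1 by (18). They are at least $1-\mathrm E\rho(\delta)>-1$.

So, modulo constants, the blurring step is a strict contraction near zero in the Euclidean norm. Each jitter changes $u$ by $\mathcal O(\eta)$. If $\eta_0$ is small enough, $u$ therefore stays within $\mathcal O(\eta_0)$ of a constant forever. Decreasing $\eta_0$ if necessary, every row of the infinite system always has sum at least 200 and off-diagonal entries at most $\frac13$.

By Lemma 4, weak entries carry at least $1-\frac1{200}-o(1)$ of the total affinity of the finite system for $N^{\Omega(1)}$ iterations. Hence $\beta\ge0.99$. Weak entries have $|\delta|^2>2\ln2$, so also $M_2>1$. ∎

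## 6. Discussion

Theorems 2 and 6 apply to the same algorithm when $\omega$ is small and $\eta$ is then taken small enough. So accumulated noise alone does not account for Theorem 2. The jitter releases an instability that is always present in low dimension and can be absent in high dimension.

Several ingredients have precedents. Random perturbation is a standard way to leave saddle points (Jin et al., 2017), and Trigano et al. (2026) study a different randomisation of blurring mean-shift. Criscitiello et al. (2024) use second variations to rule out spurious stable states on spheres. Their conclusion is convergence to a single point, whereas Theorem 2 bounds the time to form blocks. The symmetrisation in (4) is the device behind fluctuation-theorem uncertainty relations (Hasegawa & Van Vu, 2019). Heimendahl et al. (2023) found local maxima of the Gaussian energy among lattices of fixed density. Condition (15) concerns displacements of individual points instead.

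The blocks need not be the spectral clusters of the original affinity matrix. By (14), a grid cell at iteration $\tau$ contains only points that started within $\mathcal O(1+\tau\sqrt{\ln N})$ bandwidths of each other. Any much wider cluster is split.

The results have three limitations.

- The block error weights each point by its degree. Points of very low degree may remain unclustered when $\beta$ is small.
- The constants in Theorem 2 are far too large to predict practical iteration counts, and our $D_0$ is astronomically large.
- The dimensions $4\le D<D_0$ remain open. Greyscale images ($D=3$) are covered, but colour images ($D=5$) are not. By (13), it would suffice to prove Theorem 3 in $\mathbb R^5$ with a constant above $7/3$.

## 7. Conclusion

The rapid formation of block affinities, on which the case for GBMS rests, is not guaranteed for the plain algorithm. In dimension at most 3, with an arbitrarily small fixed jitter and at fixed accuracy, it holds for every dataset and bandwidth in $\mathcal O(\log N)$ expected iterations, and the tension certifies when it has happened. In sufficiently high dimension, stable lattices rule out this guarantee for all small enough jitter amplitudes.

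## References

Brouwer, A. E., & Van Maldeghem, H. (2022). *Strongly regular graphs*. Cambridge University Press.

Bruno, G., Pasqualotto, F., & Agazzi, A. (2025). Emergence of meta-stable clustering in mean-field transformer models. *ICLR*. arXiv:2410.23228.

Carreira-Perpiñán, M. Á. (2006). Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI, 17*, 790–799.

Conway, J. H., & Sloane, N. J. A. (1999). *Sphere packings, lattices and groups*. Springer. Third edition.

Criscitiello, C., Rebjock, Q., McRae, A. D., & Boumal, N. (2024). Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273.

Ganguly, S., & Sengupta, A. M. (2026). Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942.

Geshkovski, B., Koubbi, H., Polyanskiy, Y., & Rigollet, P. (2024). Dynamic metastability in the self-attention model. arXiv:2410.06833.

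Hasegawa, Y., & Van Vu, T. (2019). Fluctuation theorem uncertainty relation. *Phys. Rev. Lett., 123*, 110602.

Heimendahl, A., Marafioti, A., Thiemeyer, A., Vallentin, F., & Zimmermann, M. C. (2023). Critical even unimodular lattices in the Gaussian core model. *Int. Math. Res. Not.*

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., & Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.

Kitaoka, Y. (1993). *Arithmetic of quadratic forms*. Cambridge University Press.

Regev, O., & Stephens-Davidowitz, N. (2023). A simple proof of a reverse Minkowski theorem for integral lattices. arXiv:2306.03697.

Trigano, T., Sepulcre, Y., & Lapidot, I. (2026). Doubly stochastic mean-shift clustering. arXiv:2602.15393.

Yamasaki, R., & Tanaka, T. (2024). Convergence analysis of blurring mean shift. arXiv:2402.15146.
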